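# Exact Approximation Thresholds for the Alternative Life Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the *alternative life objective* of continuing reinforcement learning (RL) can be optimized in polynomial time, assuming P ≠ NP. With a constant discount $\gamma$ and a constant interest, this objective is a multiple of the average reward and a linear program maximizes it. We show that relaxing either condition makes it intractable, even for tabular policies in a known ergodic MDP. With transition-based discounts of at most $\gamma$, the best approximation ratio is exactly $1-\gamma$, already for episodic tasks that restart on termination. With an interest function, no constant ratio is possible. As $\gamma\to1$, the best additive error tends to the whole range of the objective in the first case and to exactly one quarter of the range in the second. A new surrogate objective attains the quarter.

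## 1 Introduction

Off-policy policy gradient methods learn a target policy $\pi$ from the data of a behavior policy $\mu$. Many of them optimize the *excursion objective*, which averages the value of $\pi$ over the states that $\mu$ visits (Degris et al., 2012; Imani et al., 2018). Zhang et al. (2019) argue that the right measure of a deployed policy is the *alternative life objective* (Ghiassian et al., 2018), which averages over the states that $\pi$ itself visits. Their counterfactual objective approaches it as a parameter $\hat\gamma$ tends to 1, and their Geoff-PAC algorithm follows the gradient of this approximation.

Zhang et al. (2019) present the alternative life objective as an extension of the average reward to transition-based discounting and nonconstant interest. Their gradient theorem covers both features. Their experiments use the first: episodes are joined into a continuing task, with discount 0 at termination and 0.99 elsewhere, and policies are scored by the alternative life objective. They give no guarantee on the score of the learned policy. Since average reward problems are easy in the tabular case, one might expect a better algorithm or surrogate to supply one.

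We find the best guarantees available to any polynomial-time algorithm that outputs a stationary policy. In the table, error is a fraction of the range of the objective.

| Discount | Interest | Best ratio, for every $\gamma$ | Best error, as $\gamma\to1$ |
|---|---|---|---|
| constant | constant | $1$ (classical) | $0$ (classical) |
| transition-based | constant | $1-\gamma$ (Theorem 1) | $1$ (Theorem 4) |
| constant | general | $0$ (Theorem 1) | $1/4$ (Theorems 2 and 3) |

Our first contribution is the column of ratios. For tasks built by the protocol of Zhang et al. (2019), it shows that no efficient algorithm can guarantee any fixed share of the optimum above 1%. Maximizing the average reward, with the discount ignored, already guarantees 1%. Our second contribution is the column of errors. Its lower bounds come from an MDP in which a stationary policy can travel quickly back and forth along a line only if it nearly satisfies a Boolean formula. The matching upper bound for interest functions comes from a surrogate that depends on only three stationary averages.

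## 2 Background

We consider a finite MDP with rewards $r(s,a)\in[0,1]$, an interest function $i(s)\in[0,1]$, and a discount function $\Gamma(s,a,s')\in[0,\gamma]$ (White, 2017). Here $\gamma\in(0,1)$ is a fixed rational number, and $H\doteq1/(1-\gamma)$. Action sets may depend on the state, since duplicating actions makes them equal. The return satisfies $G_t=R_{t+1}+\Gamma(S_t,A_t,S_{t+1})G_{t+1}$, and $v_\pi(s)\doteq\mathbb E_\pi[G_t\mid S_t=s]$.

As in Zhang et al. (2019), policies are stationary and may be randomized. We require every policy to induce an ergodic chain, with transition matrix $\mathbf P_\pi$ and stationary distribution $d_\pi$. The alternative life objective and its optimum are

$$J_\pi\doteq\sum_s d_\pi(s)\,i(s)\,v_\pi(s)\in[0,H],\qquad J^*\doteq\max_\pi J_\pi .$$

The vectors $x(s,a)=d_\pi(s)\pi(a|s)$ form the polytope

$$\mathcal X\doteq\Big\{x\ge0:\ \sum_{s,a}x(s,a)=1,\quad \sum_a x(s',a)=\sum_{s,a}x(s,a)p(s'|s,a)\ \ \forall s'\Big\},$$

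and each $x\in\mathcal X$ comes from the policy $\pi(a|s)\propto x(s,a)$ (Puterman, 1994).

**Tasks:** An *interest task* has $\Gamma\equiv\gamma$ and any $i$. A *discount task* has $i\equiv1$ and any $\Gamma$. A *restart task* is a discount task in which terminal states lead to a common initial distribution $d_0$ with discount 0, and all other transitions have discount $\gamma$. This is the form of the tasks in the robot experiments of Zhang et al. (2019).

**Approximation:** An algorithm receives a task as tables of rational numbers and outputs a policy. It has *ratio* $\rho$ if always $J_\pi\ge\rho J^*$, and *error* $e$ if always $J_\pi\ge J^*-eH$. Suppose it is NP-hard to distinguish $J^*\ge J_1$ from $J^*\le J_0$. Since $J_\pi$ can be computed exactly in polynomial time, no polynomial-time algorithm then has ratio above $J_0/J_1$ or error below $(J_1-J_0)/H$, unless P = NP.

**Hard problems:** We use two published results. A *Label Cover* instance is a bipartite graph $(U,W,E)$ without isolated vertices, together with a map $f_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $W$. It satisfies $e=(u,w)$ if $f_e$ sends the label of $u$ to the label of $w$.

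**Fact 1** (Arora et al., 1998; Raz, 1998). *For every $\delta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies at most a fraction $\delta$ of them (NO).*

**Fact 2** (Håstad, 2001). *For CNF formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas (YES) from formulas in which every assignment falsifies at least $1/9$ of the clauses (NO).*

## 3 The Best Approximation Ratio

In a restart task with episode length $L$, the renewal reward theorem gives

$$J_\pi=\frac{\mathbb E\big[\sum_{t<L}G_t\big]}{\mathbb E[L]}=\frac{\mathbb E\big[\sum_{t<L}(1+\gamma+\dots+\gamma^t)R_{t+1}\big]}{\mathbb E[L]}.\tag{1}$$

A reward late in an episode thus counts almost $H$ times, and a reward at the first step counts once. A stationary policy cannot observe the time. To be rewarded mostly late, it has to steer late visits into a set of states where few episodes begin.

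The *cash MDP* makes this steering problem hard. It is built from a Label Cover instance, a rational $\eta\in(0,1]$, and positive integers $\tau$ and $M$. Let $\nu(u)$ and $\nu(w)$ be the probabilities that a uniformly random edge contains $u$ and $w$, respectively. There are four groups of states.

- An *entry path* of $\tau$ states leads to a state $u\in U$ drawn from $\nu$.
- At $u$, the agent chooses $a\in\Sigma$. A uniformly random edge $e=(u,w)$ at $u$ is drawn, and the next state is $(w,f_e(a))$.
- At $(w,b)\in W\times\Sigma'$, the action `cash` leads to state 1 of the exit path, and the action `quit` leads to its state $M+1$.
- The *exit path* has $M+\tau$ states. Its last state ends the episode, and the next state is drawn from $d_0$.

The reward is 1 for `cash` and 0 otherwise. The distribution $d_0$ gives weight 1 to the first entry state, weight $\eta\nu(w)$ to each $(w,b)$, and weight $\eta$ to the first exit state, all divided by their sum $Z$. We set

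$$c_0\doteq2\tau+2+\eta|\Sigma'|(\tau+1)+\eta\tau$$

and let $M$ be the least multiple of $\tau+1$ with $M\ge c_0/\eta$.

Every policy induces an irreducible chain. Episodes of length $M+\tau$ occur, as do episodes of length $\tau+1$ or $M+\tau+1$. Both of these numbers are coprime to $M+\tau$, so the chain is also aperiodic.

Given a policy, let $y$ be the probability of cashing in an episode that begins on the entry path. Define $\ell_w\doteq\sum_b\pi(\texttt{cash}\mid w,b)$ and $\ell\doteq\sum_w\nu(w)\ell_w$. Summing over the three kinds of episodes gives

$$Z\,\mathbb E[L]=c_0+M(\eta+y+\eta\ell).\tag{2}$$

**Lemma 1.** *In a YES instance, some policy has $y=\ell=1$. In a NO instance, every policy has $y\le\sqrt\delta\,(1+\ell)/2$.*

*Proof.* In a YES instance, play a satisfying labeling on $U$, and cash at $(w,b)$ exactly when $b$ is the label of $w$.

In a NO instance, draw a uniform edge $e=(u,w)$ and $a\sim\pi(\cdot|u)$. Let $X\doteq\pi(\texttt{cash}\mid w,f_e(a))$, so that $y=\mathbb E[X]$. Consider the random labeling that independently labels each $u$ according to $\pi$ and each $w$ by $b$ with probability $\pi(\texttt{cash}\mid w,b)/\ell_w$. If $\ell_w=0$, the label is arbitrary and we read $X/\ell_w$ as 0. The expected fraction of satisfied edges is at least $\mathbb E[X/\ell_w]$, which is therefore at most $\delta$. By Cauchy–Schwarz and $X\le1$,

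$$y^2\le\mathbb E[X/\ell_w]\;\mathbb E[X\ell_w]\le\delta\ell\le\delta(1+\ell)^2/4.\qquad\square$$

**Theorem 1 (Ratio Thresholds).** *Fix a rational $\gamma\in(0,1)$ and assume P ≠ NP.*

*(a) On discount tasks, ratio $1-\gamma$ is attainable in polynomial time. No larger constant ratio is attainable, even on restart tasks.*

*(b) On interest tasks, no positive constant ratio is attainable in polynomial time.*

*Proof.* (a) Let $\bar r_\pi$ be the average reward. Rewards are nonnegative, so $R_1\le G_0\le\sum_t\gamma^tR_{t+1}$. Taking expectations in the stationary chain gives $\bar r_\pi\le J_\pi\le H\bar r_\pi$. A linear program over $\mathcal X$ maximizes $\bar r_\pi$ and hence has ratio $1/H=1-\gamma$.

For the lower bound, view the cash MDP as a restart task. Take $\eta$ small, and choose $\tau$ and $\delta$ with $\gamma^\tau\le\eta$ and $\sqrt\delta\le\eta^2/H$. An episode from the entry path can cash only at time $\tau+1$, and any other episode only at time 0. With $H'\doteq(1-\gamma^{\tau+2})H$, equations (1) and (2) give

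$$MJ_\pi=\frac{H'y+\eta\ell}{c_0/M+\eta+y+\eta\ell}.$$

By Lemma 1, a YES instance has $MJ^*\ge H'/(1+3\eta)\ge(1-4\eta)H$. In a NO instance, every policy has

$$MJ_\pi\le1+\frac{Hy}{\eta(1+\ell)}\le1+\eta .$$

The quotient of the two bounds tends to $1/H$ as $\eta\to0$.

(b) Use the cash MDP with $\eta=1$ and $\Gamma\equiv\gamma$, and let $i$ be the indicator of $U$. Then $d_\pi(u)=\nu(u)/(Z\,\mathbb E[L])$. At least $\tau$ unrewarded steps follow each `cash` or `quit`, so

$$\gamma y\le\sum_u\nu(u)v_\pi(u)\le y+\gamma^\tau H.$$

By (2) and Lemma 1, $MJ^*\ge\gamma/4$ in a YES instance and $MJ^*\le\sqrt\delta/2+\gamma^\tau H$ in a NO instance. The second bound tends to 0 as $\delta\to0$ and $\tau\to\infty$. $\square$

## 4 The Best Additive Error

Rewards in the cash MDP are sparse, so its values are small compared with $H$. We next ask what fraction of the whole range $[0,H]$ an efficient algorithm must lose.

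### 4.1 A Surrogate for Interest Tasks

For $x\in\mathcal X$, define three linear functions

$$\bar\imath\doteq\sum_{s,a}x(s,a)i(s),\qquad\bar r\doteq\sum_{s,a}x(s,a)r(s,a),\qquad m\doteq\sum_{s,a}x(s,a)i(s)r(s,a).$$

Intuitively, $J_\pi/H$ is near $m$ if the chain hardly moves within the horizon, and near $\bar\imath\,\bar r$ if it mixes well within the horizon. A weighted mean of the two is never far off.

**Lemma 2.** *In an interest task, every policy satisfies*

$$\left|\frac{J_\pi}{H}-\frac{m+\gamma\,\bar\imath\,\bar r}{1+\gamma}\right|\le\frac{\gamma}{4(1+\gamma)}.$$

*Proof.* Inner products and norms are those of $L^2(d_\pi)$. Let $r_\pi(s)\doteq\sum_a\pi(a|s)r(s,a)$ and $h\doteq v_\pi-H\bar r$. The function $h$ has mean zero. Define

$$f\doteq h-\gamma\mathbf P_\pi h=r_\pi-\bar r,\qquad g\doteq\mathbf P_\pi h-\gamma h .$$

Jensen's inequality and stationarity give $\|\mathbf P_\pi h\|\le\|h\|$. Therefore

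$$\|f\|^2-\|g\|^2=(1-\gamma^2)\big(\|h\|^2-\|\mathbf P_\pi h\|^2\big)\ge0 .$$

We have $J_\pi=H\bar\imath\,\bar r+\langle i-\bar\imath,h\rangle$, $(1-\gamma^2)h=f+\gamma g$, and $\langle i-\bar\imath,f\rangle=m-\bar\imath\,\bar r$. Combining these identities yields

$$(1-\gamma^2)J_\pi=m+\gamma\,\bar\imath\,\bar r+\gamma\langle i-\bar\imath,g\rangle .$$

A function with values in $[0,1]$ has standard deviation at most $1/2$. Hence $|\langle i-\bar\imath,g\rangle|\le\|i-\bar\imath\|\,\|f\|\le1/4$. Dividing by $1+\gamma$ completes the proof. $\square$

**Theorem 2.** *For every positive integer $n$, error $\frac{\gamma}{2(1+\gamma)}+\frac1n$ is attainable on interest tasks by solving $n+1$ linear programs. In particular, for every fixed $\gamma$, an error below $1/4$ is attainable in polynomial time.*

*Proof.* For $k=0,\dots,n$, maximize $m+\gamma(k/n)\bar r$ over $x\in\mathcal X$ subject to $\bar\imath\ge k/n$. Output the policy from the feasible program with the largest optimum. Its value of $m+\gamma\bar\imath\,\bar r$ is at least that optimum.

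Let $m^*,\bar\imath^*,\bar r^*$ belong to a maximizer of $J_\pi$. This maximizer is feasible for $k=\lfloor n\bar\imath^*\rfloor$, so the largest optimum is at least $m^*+\gamma\bar\imath^*\bar r^*-1/n$. Now apply Lemma 2 to both policies. $\square$

### 4.2 The Shuttle MDP

Both remaining lower bounds use the *shuttle MDP*. It is built from a formula as in Fact 2, an odd integer $K\ge3$, an integer $D\ge2$, a padding length $\kappa\in\{0,K-2\}$, and a rational $\zeta\in(0,1)$.

The states are divided into cells $0,\dots,D+1$, arranged from left to right. The two end cells are *rooms*. A room is a path of $K$ states, entered at its first state and left from its last state into the adjacent cell. Every other cell has its own $\kappa$ padding states and its own state for each clause, variable, and literal.

- An agent entering from the left walks through the padding and arrives at a uniformly random clause. It chooses one of the literals of that clause.
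- An agent entering from the right arrives at the variable in a uniformly random position of a uniformly random clause. It chooses one of the two literals of that variable.
- At a literal, the agent chooses to enter the cell on the left or the cell on the right.

At each step, with probability $\zeta$, the agent *slips*: its action is replaced by a uniformly random one. Every policy therefore induces an irreducible chain. The chain has closed walks of the coprime lengths $K+\kappa+2$ and $\kappa+4$, so it is aperiodic. We call a transition between cells a *crossing*.

For a satisfiable formula, fix a satisfying assignment. The *shuttle policy* chooses a true literal at each clause and the false literal at each variable. It moves right from true literals and left from false ones. From any state, as long as no slip occurs, it travels back and forth between the rooms and turns only in the rooms. A round trip takes exactly

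$$T\doteq2K+D(\kappa+4)$$

steps.

In a NO instance, no policy can keep its direction in this way. For $1\le j\le D$, let $p_j$ be the probability of leaving cell $j$ to the right after entering it from the left. Let $q_j$ be the probability of leaving it to the left after entering it from the right.

**Lemma 3.** *In a NO instance, every policy has $p_j+q_j\le2-1/27$ for all $j$.*

*Proof.* Let $z_l$ be the probability, including slips, of moving right from literal $l$ in cell $j$. For a uniformly random clause $C$,

$$1-p_j\ge\mathbb E\Big[1-\max_{l\in C}z_l\Big],\qquad 3(1-q_j)\ge\mathbb E\Big[\sum_{l\in C}\min(z_l,z_{\neg l})\Big].$$

For each variable, make the literal with the larger $z$ true, breaking ties arbitrarily. In a falsified clause, every literal has $z_l=\min(z_l,z_{\neg l})$, so the two bracketed quantities sum to at least 1. They are nonnegative for all other clauses. Hence $(1-p_j)+3(1-q_j)\ge1/9$, which implies the claim. $\square$

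For $0\le j\le D$, let $\phi_j$ be the stationary probability that a given transition crosses from cell $j$ to cell $j+1$.

**Lemma 4.** *In a NO instance, the stationary chain of every policy has the following properties.*

*(a) $\Pr(S_0\text{ is in the left room and }S_t\text{ is in the right room})\le27t/D^2$.*

*(b) The probability that a given transition is a rightward crossing, and that the next $k-1$ crossings are also rightward, is at most $(53/54)^{k-1}\sum_j\phi_j$.*

*Proof.* Both parts combine Lemma 3 with the balance of flow between adjacent cells. Appendix A gives the details. $\square$

### 4.3 Matching Lower Bounds

**Theorem 3 (The One-Quarter Threshold).** *For every rational $\gamma$ sufficiently close to 1, it is NP-hard to distinguish interest tasks with*

$$J^*/H\ge\tfrac14-O(H^{-1/5})\qquad\text{from those with}\qquad J^*/H\le O(H^{-1/5}).$$

*The implied constants are absolute. If P ≠ NP, the best polynomial-time error on interest tasks therefore tends to $1/4$ as $\gamma\to1$.*

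*Proof.* Let $N$ be the largest odd integer with $N^5\le H$. We may assume $N\ge15$, so that $H\le(N+2)^5\le2N^5$. Use the shuttle MDP with

$$D=N^3,\qquad K=N^4,\qquad\kappa=0,\qquad\zeta=N^{-5}.$$

Then $T\le3N^4$. Let the interest be the indicator of the left room and the reward be the indicator of the right room.

In a YES instance, use the shuttle policy. From any state, the next $T$ steps contain no slip with probability at least $1-\zeta T$. In that case exactly $K$ of them are spent in each room. The left room thus has stationary probability at least $(1-\zeta T)K/T$. Dividing time into blocks of length $T$ also gives, for every $s$,

$$\frac{v_\pi(s)}H\ge(1-\gamma)\sum_{k\ge1}\gamma^{kT}(1-\zeta T)K\ge\gamma^T(1-\zeta T)\frac KT .$$

Both $\gamma^T$ and $1-\zeta T$ are at least $1-3/N$, and $K/T\ge(1-2/N)/2$. Consequently,

$$J^*/H\ge\tfrac14(1-3/N)^3(1-2/N)^2\ge\tfrac14-4/N .$$

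In a NO instance, Lemma 4(a) shows that every policy has

$$\frac{J_\pi}H\le(1-\gamma)\sum_t\gamma^t\,\frac{27t}{D^2}\le\frac{27H}{D^2}\le\frac{54}N .$$

The last claim of the theorem follows by combining this gap with Theorem 2. $\square$

Discount tasks admit no counterpart of Theorem 2. A policy can be hard to find even when its value is almost the largest possible.

**Theorem 4.** *For every rational $\gamma$ sufficiently close to 1, it is NP-hard to distinguish discount tasks with*

$$J^*/H\ge1-O(H^{-1/2})\qquad\text{from those with}\qquad J^*/H\le O(H^{-1/2}).$$

*This holds even if $r\equiv1$ and $\Gamma$ takes only the values $0$ and $\gamma$.*

*Proof.* Let $K$ be the least odd integer with $K\ge\sqrt H$, and choose $D\ge2$ with $\gamma^D\le1/K$. Use the shuttle MDP with $\kappa=K-2$ and $\zeta=1/(2KT)$. All rewards are 1. Leftward crossings have discount 0, and other transitions have discount $\gamma$.

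In a YES instance, run the shuttle policy from its stationary distribution, so that $J_\pi=\mathbb E[\frac1T\sum_{t<T}G_t]$. With probability at least $1-1/K$, the first $2T$ steps contain no slip. A round trip then includes $T-2D$ consecutive states with no leftward crossing between them. Hence at least $T-3D$ of the returns $G_0,\dots,G_{T-1}$ are at least $(1-\gamma^D)H$. Since $D/T\le1/K$,

$$J^*\ge(1-1/K)^2(1-3/K)H\ge(1-5/K)H.$$

In a NO instance, consider the stationary chain of any policy. Each visit to a cell lasts at most $K$ steps. It lasts exactly $K$ steps if it begins with a rightward crossing, so $K\sum_j\phi_j\le1$.

Let $E_t$ be the event that the first $t$ transitions include no leftward crossing. Then $J_\pi\le\sum_{t\ge0}\Pr(E_t)$. Suppose $t\ge kK$ with $k\ge1$. On $E_t$, one of the first $K$ transitions begins a run of $k$ rightward crossings. Lemma 4(b) and a union bound give $\Pr(E_t)\le(53/54)^{k-1}$. Therefore

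$$J_\pi\le K+K\sum_{k\ge1}(53/54)^{k-1}=55K.\qquad\square$$

## 5 Consequences for the Counterfactual Objective

Our lower bounds apply to every polynomial-time algorithm, whatever surrogate it optimizes. They also extend to the surrogate of Zhang et al. (2019) itself. That objective is $J_{\hat\gamma}\doteq\sum_sd_{\hat\gamma}(s)i(s)v_\pi(s)$, where

$$\mathbf d_{\hat\gamma}^{\mathrm T}=\hat\gamma\,\mathbf d_{\hat\gamma}^{\mathrm T}\mathbf P_\pi+(1-\hat\gamma)\mathbf d_\mu^{\mathrm T}.\tag{3}$$

**Proposition 1.** *For each reduction above, there is a constant $B$, independent of the input, such that $|J_{\hat\gamma}-J_\pi|\le2(1-\hat\gamma)BH$ for all $\pi$ and $\mu$. Each of the NP-hard gaps therefore holds for $J_{\hat\gamma}$, with arbitrarily small loss, once the constant $\hat\gamma<1$ is large enough.*

*Proof.* In the cash MDP, the last exit state is reached from anywhere within $M+2\tau+2$ steps. In the shuttle MDP, the first state of the left room is reached from anywhere within $T$ steps with probability at least $(\zeta/2)^D$. In both cases, some state $s_0$ has a hitting time $\theta$ whose mean is at most a constant $B$, for all starting states and policies.

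Let $f(s)\doteq i(s)v_\pi(s)-J_\pi$ and $h(s)\doteq\mathbb E_\pi[\sum_{t<\theta}f(S_t)\mid S_0=s]$. Then $|h|\le BH$. The equation $f=(\mathbf I-\mathbf P_\pi)h$ holds away from $s_0$ by the Markov property. It holds at $s_0$ because both sides have mean zero under $d_\pi$. By (3),

$$J_{\hat\gamma}-J_\pi=\mathbf d_{\hat\gamma}^{\mathrm T}(\mathbf I-\mathbf P_\pi)h=(1-\hat\gamma)\big(\mathbf d_\mu^{\mathrm T}-\mathbf d_{\hat\gamma}^{\mathrm T}\mathbf P_\pi\big)h,$$

which gives the bound. The YES and NO thresholds of each reduction are also independent of the input, so the second claim follows. $\square$

## 6 Related Work

For a constant discount and interest, the reduction of $J_\pi$ to the average reward goes back to Singh et al. (1994); see also Naik et al. (2019). Interest functions come from emphatic TD learning (Sutton et al., 2016), and transition-based discounts from White (2017). Liu et al. (2019) correct the state distribution in off-policy policy gradient, and Zhang et al. (2020) prove convergence of an emphatic actor-critic for the excursion objective. We know of no earlier approximation threshold for the general alternative life objective.

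The closest hardness results concern sums of returns with different discount factors. Feinberg and Shwartz (1994) show that stationary policies can be suboptimal for such criteria. Feinberg (2000) proves NP-hardness of finding the best stationary policy under constraints, and Bahmani et al. (2026) prove it without constraints. The reduction of Bahmani et al. sends clause traffic and variable traffic through shared literal states, and a single cell of our shuttle MDP uses that idea. Their theorem concerns exact optimization of a different criterion. We run the two kinds of traffic in opposite directions and put the cells in series, which amplifies a small gap to the largest possible one.

Memoryless policies are also hard to optimize and approximate under partial observability (Littman, 1994; Lusena et al., 2001). In our tasks the state is fully observed, and a policy that maximizes $v_\pi$ at all states can be found in polynomial time. The difficulty comes only from weighting those values by $d_\pi$.

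Several of our tools are standard. Lemma 1 uses the usual random decoding of label lists. The norm comparison in Lemma 2 is the Möbius case of von Neumann's inequality, applied to the nonexpansiveness of $\mathbf P_\pi$ familiar from TD learning (Tsitsiklis and Van Roy, 1997). Searching a grid to remove one nonlinear term is common in low-rank quadratic programming (Vavasis, 1992). Lemma 4 adapts the series law for resistances (Doyle and Snell, 1984) and path reversal for reversible chains to a walk that remembers its direction.

## 7 Conclusions

We gave exact thresholds for optimizing the alternative life objective over stationary policies. With transition-based discounts, no efficient method has a better worst-case ratio than ignoring the discount. With an interest function and a long horizon, a quarter of the range must be lost, and a simple surrogate loses no more. Stronger polynomial-time guarantees for Geoff-PAC or its successors will need assumptions beyond ergodicity, tabular policies, and a known model.

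The ratios are exact for every rational $\gamma$, whereas the errors are exact only in the limit $\gamma\to1$. The best error at a fixed $\gamma$ remains open, as does the best error on restart tasks.

## A Proof of Lemma 4

*Proof.* By stationarity, the flow out of cells $0,\dots,j$ equals the flow into them. Hence $\phi_j$ is also the probability of a crossing from cell $j+1$ to cell $j$.

For $1\le j\le D$, visits to cell $j$ begin from the left at rate $\phi_{j-1}$ and from the right at rate $\phi_j$. Given the side of entry, the visit is independent of the past. Counting rightward exits gives $\phi_j=p_j\phi_{j-1}+(1-q_j)\phi_j$, that is,

$$\sigma_j\doteq p_j\phi_{j-1}=q_j\phi_j .\tag{4}$$

Slips make each $\sigma_j$ positive. Half of the stationary flow across cell boundaries is rightward, so $\sum_j\sigma_j\le\sum_j\phi_j\le1/2$.

**Part (a).** Let $\alpha_j$ be the probability of being in the right room before the left room, starting just after a crossing from cell $j$ to cell $j+1$. Let $\beta_j$ be the same probability just after a crossing from cell $j+1$ to cell $j$. Then $\alpha_D=1$, $\beta_0=0$, and for $1\le j\le D$,

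$$\alpha_{j-1}=p_j\alpha_j+(1-p_j)\beta_{j-1},\qquad\beta_j=q_j\beta_{j-1}+(1-q_j)\alpha_j .$$

With $\Delta_j\doteq\alpha_j-\beta_{j-1}$, these equations imply

$$\alpha_{j-1}-\beta_{j-1}=p_j\Delta_j,\qquad\alpha_j-\beta_j=q_j\Delta_j,\tag{5}$$

$$(\alpha_j+\beta_j)-(\alpha_{j-1}+\beta_{j-1})=(2-p_j-q_j)\Delta_j .\tag{6}$$

By (4) and (5),

$$\phi_{j-1}(\alpha_{j-1}-\beta_{j-1})=\sigma_j\Delta_j=\phi_j(\alpha_j-\beta_j).$$

Thus $\sigma_j\Delta_j$ has the same value $\psi\doteq\phi_0\alpha_0$ for every $j$. Summing (6) over $j$, then using Lemma 3 and Cauchy–Schwarz, gives

$$2\ge\frac\psi{27}\sum_{j=1}^D\frac1{\sigma_j}\ge\frac\psi{27}\cdot\frac{D^2}{\sum_j\sigma_j}\ge\frac{2\psi D^2}{27}.$$

So $\psi\le27/D^2$.

By definition, $\psi$ is the probability that a given transition leaves the left room and the agent then reaches the right room before returning. If $S_0$ is in the left room and $S_t$ is in the right room, one of the first $t$ transitions has this property. A union bound proves (a).

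**Part (b).** A run of $k$ rightward crossings that starts from cell $j$ requires $j'\doteq j+k-1\le D$. By (4), the probability that a given transition starts such a run is

$$\phi_j\prod_{l=j+1}^{j'}p_l=\phi_{j'}\prod_{l=j+1}^{j'}q_l .$$

The two sides are equal, so each equals their geometric mean. Lemma 3 gives $\sqrt{p_lq_l}\le(p_l+q_l)/2\le53/54$. The probability is therefore

$$\sqrt{\phi_j\phi_{j'}}\prod_{l=j+1}^{j'}\sqrt{p_lq_l}\le\frac{\phi_j+\phi_{j'}}2\Big(\frac{53}{54}\Big)^{k-1}.$$

Summing over $j$ proves (b). $\square$
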